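\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\allowdisplaybreaks

\title{A sharp efficiency bound for Stein's method of moments on the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
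We prove an efficiency bound for Stein's method of moments that holds for every choice of test functions and every weighting of the moment equations. The models live on $(-1,1)^d$ and have polynomial scores of bounded degree, and the true density is a product of uniformly smooth and positive factors. If a regular, asymptotically linear estimator is built from the first-order Stein identities of $m$ scalar test functions, then its $j$th largest asymptotic efficiency is at most $Cm/j$, with $C$ independent of $d$. For the truncated normal distribution with unknown mean and covariance matrix, at a true parameter with diagonal covariance, the smallest possible variance inflation relative to maximum likelihood is of order $d^2/m$ for $d+1\leq m\leq d(d+1)$. An explicit estimator attains this order. In particular, at such parameters the estimator of Fischer, Gaunt and Swan loses a factor of order at least $d$, however its test functions are chosen.
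\end{abstract}

\section{Introduction}
Likelihood inference for a truncated multivariate distribution involves a normalising constant that is expensive to compute. Fischer, Gaunt and Swan \cite{FGS} avoid it with a closed-form estimator for the truncated normal distribution in $\R^d$, built from $d+1$ scalar test functions that vanish on the boundary. Without truncation, a suitable choice of these functions returns the maximum likelihood estimator (MLE), and in simulations on the square $(-1,1)^2$ the estimator is competitive with the MLE. The test functions are almost arbitrary, so one may hope that a good choice keeps the estimator competitive in every dimension. We show that on the cube $(-1,1)^d$ no such choice exists, and we determine how many test functions are needed when the true covariance matrix is diagonal.

Most work on the efficiency of Stein's method of moments concerns ways of improving it. In one dimension, Ebner et al.\ \cite{Ebner} obtain efficient estimators from data-dependent test functions. Kume and Walker \cite{KW} combine several Stein identities through the generalised method of moments \cite{Hansen}. The work closest to ours is that of Nagai and Yano \cite{NY1,NY2}, who characterise when score matching and related estimators are exactly efficient. In \cite{NY1} they also reduce the variance by adding test vector fields, and they identify the fields that give the MLE. Koehler, Heckett and Risteski \cite{KHR} prove quantitative lower bounds for one estimator, score matching, under poor isoperimetry. V\'ari-Kakas and Wiedmer \cite{VW} develop the idea of \cite{FGS} for unknown truncation sets, where they obtain upper and lower bounds on the sample complexity. We are not aware of an earlier lower bound for a truncated multivariate model that depends on the test functions only through their number.

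The estimators we study rest on the density approach to Stein's method \cite{MRRS}. For a density $p_\theta$ on $K=(-1,1)^d$, $\theta\in\Theta\subset\R^p$, and a function $f$ that vanishes on $\partial K$, integration by parts gives
\begin{align}\label{stein}
\E_\theta[\A_{\theta,i}f(X)]=0,\qquad \A_{\theta,i}f=\frac{\partial_i(fp_\theta)}{p_\theta},\qquad i=1,\ldots,d.
\end{align}
Hence $m$ test functions supply $md$ estimating equations. Let $V$ be the asymptotic covariance matrix of an estimator based on these equations, let $\mathcal I$ be the Fisher information, and let $e_1\geq\cdots\geq e_p$ be the eigenvalues of $(\mathcal IV)^{-1}$. For the MLE they all equal one. Suppose that the true density is a product of uniformly smooth and positive factors and that the scores are polynomials of bounded degree. Our main result, Theorem \ref{thm_main}, is that
\begin{align*}
e_j\leq \frac{Cm}{j},\qquad j=1,\ldots,p,
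\end{align*}
with $C$ independent of $d$. Thus each test function, despite its $d$ equations, allows only a bounded number of parameters to be estimated with constant efficiency. This remains true if the test functions are chosen with knowledge of the true parameter. For the truncated normal distribution at a diagonal true covariance matrix, the resulting loss is of order at least $d^2/m$, and Theorem \ref{thm_normal} shows that this order is attained for $d+1\leq m\leq d(d+1)$.

The difficulty is that Stein identities of different test functions may cancel to any precision, so that the variance of an estimator does not control any norm of its test functions. We therefore count dimensions. Commutativity of partial derivatives forces many linear relations among the high-order derivatives of the functions $\partial_i(fp_\theta)$. A count of this kind is the basis of the method of shifted partial derivatives in algebraic complexity \cite{Kayal,GKKS}, from which we borrow it. The main work is to make it stable in $L^2$, uniformly in $d$. For this we use contour integrals from the classical theory of exponential expansions and mean-periodic functions (see \cite{Schwartz}), together with the Hoeffding decomposition \cite{ES}.

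Section \ref{sec_product} contains the definition of the estimators and the proof of the general bound. In Section \ref{sec_normal} we apply the bound to the truncated normal distribution, construct matching estimators and return to the estimator of \cite{FGS}.

Throughout, $X,X_1,\ldots,X_n$ are i.i.d.\ with density $p_{\theta_0}$, we abbreviate $\A_i=\A_{\theta_0,i}$, and $\overline{f(X)}=n^{-1}\sum_{l}f(X_l)$. Asymptotic variances refer to $n\to\infty$ with $d$ fixed. The scalar product and norm of $L^2=L^2(p_{\theta_0}\,dx)$ are $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$, and $\Pi_W$ is the orthogonal projection onto a subspace $W$. We write $|\cdot|$ for the Euclidean or Frobenius norm, the cardinality of a set, and the order of a multi-index in $\N_0^d$. Finally, $v_+=\max(v,0)$.

\section{Product distributions on the cube}\label{sec_product}

Only the true distribution is required to be a product. The other members of the model may have dependent coordinates.

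\begin{Assumption}\label{ass}
There are $B\geq 2$ and $r\in\N$ such that the following hold.
\begin{description}
\item[(a)] $p_{\theta_0}(x)=\prod_{i=1}^d q_i(x_i)$, where the $q_i\in C^2([-1,1])$ are probability densities with $1/B\leq q_i\leq B$ and $|q_i'|,|q_i''|\leq B$.
\item[(b)] The components of the score $s=\nabla_\theta\log p_\theta|_{\theta=\theta_0}$ are linearly independent centred polynomials of degree at most $r$.
\end{description}
\end{Assumption}
Positive constants $c,C$ depend only on $B$ and $r$ and may change from line to line. We let $\mathscr S$ be the span of the components of $s$, and $\mathcal I=\E[s(X)s(X)^\top]$.

A \emph{test function} is an integrable, locally Lipschitz function $f:K\to\R$. We call it \emph{admissible in direction $i$} if $\A_if\in L^2$ and
\begin{align}\label{parts}
\langle \A_if,\Phi\rangle=-\E[f(X)\partial_i\Phi(X)]\qquad\text{for all }\Phi\in C^\infty(\R^d).
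\end{align}
By Fubini's theorem and integration by parts, \eqref{parts} holds if $\A_if\in L^2$ and $f$ is continuous on $\overline K$ and zero on the two faces $x_i=\pm1$. In particular, a test function of \cite{FGS} whose Stein identities have finite variance is admissible in every direction. For a linear space $\mathscr F$ of test functions, put
\begin{align*}
H(\mathscr F)=\operatorname{span}\{\A_if \,:\, 1\leq i\leq d,\ f\in\mathscr F\text{ admissible in direction }i\}.
\end{align*}

\begin{Definition}\label{def}
An estimator $\hat\theta_n$ is a \emph{Stein estimator with $m$ test functions} at $\theta_0$ if
\begin{align*}
\hat\theta_n-\theta_0=\overline{\psi(X)}+o_{\mathbb P}(n^{-1/2}),\qquad \E[\psi(X)s(X)^\top]=\Id,
\end{align*}
where the components of $\psi$ lie in $H(\mathscr F)$ for some $\mathscr F$ with $\dim\mathscr F\leq m$. Its \emph{efficiencies} $e_1\geq\cdots\geq e_p$ are the eigenvalues of $(\mathcal IV)^{-1}$, where $V=\E[\psi(X)\psi(X)^\top]$.
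\end{Definition}
The condition on $\E[\psi s^\top]$ is the usual regularity condition for an influence function. To see what the definition covers, stack the functions in \eqref{stein} into a vector $g_\theta$. Under the standard conditions of \cite{Hansen}, a generalised method of moments estimator with any weight matrix has $\psi=-\Lambda g_{\theta_0}$ for a matrix $\Lambda$ with $\Lambda\E[\partial_\theta g_{\theta_0}]=\Id$. Differentiating \eqref{stein} gives $\E[\partial_\theta g_{\theta_0}]=-\E[g_{\theta_0}s^\top]$, so the definition applies. The space $\mathscr F$ may depend on $\theta_0$. For equations of the form $\operatorname{div}(p_\theta F)/p_\theta$ with vector fields $F$, as in \cite{NY1}, one takes for $\mathscr F$ the span of all components of all the fields.

Let $H_\psi$ be the span of the components of $\psi$. For $a\in\R^p$ we have $\Vert\Pi_{\mathscr S}(a^\top\psi)\Vert^2=a^\top\mathcal I^{-1}a$ and $\Vert\Pi_{H_\psi}(a^\top s)\Vert^2=a^\top V^{-1}a$. The Courant--Fischer theorem therefore gives
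\begin{align}\label{angles}
e_j=\max_{\substack{W\subset H_\psi\\ \dim W=j}}\ \min_{0\neq h\in W}\frac{\Vert\Pi_{\mathscr S}h\Vert^2}{\Vert h\Vert^2},\qquad
e_p=\min_{0\neq u\in\mathscr S}\frac{\Vert\Pi_{H_\psi}u\Vert^2}{\Vert u\Vert^2}.
\end{align}

We begin the proof of the bound with a univariate construction. This is where the truncation is used.

\begin{Lemma}\label{lem_contour}
There is $R_0\geq8$, depending only on $B$, with the following property. For every $i$ and every $R\geq R_0$ there are real functions $\phi^i_{R,v}\in C^\infty(\R)$, $v\in\Z$, such that
\begin{align*}
(\phi^i_{R,v})'=\phi^i_{R,v+1},\qquad \E[\phi^i_{R,v}(X_i)]=\one\{v=0\},\qquad \Vert\phi^i_{R,v}\Vert\leq C\,2^{v_+}R^{v+1/2}.
\end{align*}
\end{Lemma}
\begin{proof}
Drop the index $i$ and let $L(z)=\int_{-1}^1e^{zx}q(x)\,dx$. Two integrations by parts yield
\begin{align*}
\big|zL(z)-\big(q(1)e^z-q(-1)e^{-z}\big)\big|\leq 4Be^{|\operatorname{Re}z|}/|z|.
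\end{align*}
Take $R'\in[R,R+\pi)$ with $R'/\pi\in\Z+\frac12$, and let $\Gamma$ be the positively oriented boundary of the square with corners $\pm R'\pm\mathrm iR'$. Since $R\geq8$, we have $R\leq|z|\leq2R$ on $\Gamma$. On the horizontal sides,
\begin{align*}
|q(1)e^z-q(-1)e^{-z}|=q(1)e^{\operatorname{Re}z}+q(-1)e^{-\operatorname{Re}z}\geq e^{|\operatorname{Re}z|}/B.
\end{align*}
On the vertical sides the left-hand side is at least $e^{R'}/B-Be^{-R'}$. Hence, if $R_0$ is large enough, $|zL(z)|\geq e^{|\operatorname{Re}z|}/(2B)$ on $\Gamma$. Define
\begin{align*}
\phi_{R,v}(x)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{z^{v}e^{zx}}{zL(z)}\,dz.
\end{align*}
This function is real by conjugation symmetry, and its derivative is $\phi_{R,v+1}$. Its expectation is $(2\pi\mathrm i)^{-1}\oint_\Gamma z^{v-1}dz=\one\{v=0\}$. For $|x|<1$,
\begin{align*}
|\phi_{R,v}(x)|\leq C2^{v_+}R^v\oint_\Gamma e^{-(1-|x|)|\operatorname{Re}z|}\,|dz|\leq C2^{v_+}R^v\min\Big(R,\frac1{1-|x|}\Big).
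\end{align*}
The square of the minimum has integral at most $4R$ over $(-1,1)$, which proves the norm bound.
\end{proof}

For $S\subset\{1,\ldots,d\}$, let $\mathcal H_S$ consist of the functions in $L^2$ that depend only on $(x_i)_{i\in S}$ and have mean zero in each of these variables separately. By Assumption \ref{ass}(a), $L^2$ is the orthogonal sum of the $\mathcal H_S$. We write $h_S=\Pi_{\mathcal H_S}h$.

Define the Appell polynomials of $q_i$ by $Q^i_0=1$ and, for $a\geq1$, by $(Q^i_a)'=Q^i_{a-1}$ and $\E[Q_a^i(X_i)]=0$. By induction, $|Q^i_a|\leq2^a$ on $[-1,1]$. In the rest of this section, $\alpha$ ranges over the multi-indices with $1\leq|\alpha|\leq r$, and $S_\alpha$ is the support of $\alpha$. We put
\begin{align*}
Q_\alpha(x)=\prod_{i\in S_\alpha}Q^i_{\alpha_i}(x_i),\qquad
\beta_{N,\alpha}(x)=\prod_{i\in S_\alpha}\big(Q^i_{\alpha_i}-\phi^i_{N,-\alpha_i}\big)(x_i),\qquad N\geq R_0.
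\end{align*}

\begin{Lemma}\label{lem_appell}
Suppose that Assumption \ref{ass} holds.
\begin{description}
\item[(a)] For every $h\in L^2$ we have $\sum_\alpha\langle h,Q_\alpha\rangle^2\geq c\Vert\Pi_{\mathscr S}h\Vert^2$.
\item[(b)] For every $v\in\N_0^{S_\alpha}$ we have $\partial^v\beta_{N,\alpha}\in\mathcal H_{S_\alpha}$. Moreover,
\begin{align*}
\Vert Q_\alpha-\beta_{N,\alpha}\Vert\leq CN^{-1/2},\qquad \Vert\partial^v\beta_{N,\alpha}\Vert\leq C(2N)^{|v|}N^{-1/2}\quad\text{if }v\neq0.
\end{align*}
\end{description}
\end{Lemma}
\begin{proof}
(a) If $g=\sum_{a=1}^rc_aQ^i_a$, then $c_a=\E[g^{(a)}(X_i)]$. Since $q_i\geq1/B$ and all norms on univariate polynomials of degree at most $r$ are equivalent, $|c_a|\leq C\Vert g\Vert$. So the Gram matrix of $Q^i_1,\ldots,Q^i_r$ has least eigenvalue at least $c$. As $Q_\alpha\in\mathcal H_{S_\alpha}$, the Gram matrix of $(Q_\alpha)$ is block diagonal, and each block is a principal submatrix of a tensor product of at most $r$ univariate Gram matrices. Its least eigenvalue is therefore also at least a constant $c$. The claim follows because the $Q_\alpha$ span the centred polynomials of degree at most $r$, which include $\mathscr S$.

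(b) Let $\beta=Q^i_a-\phi^i_{N,-a}$ with $1\leq a\leq r$. For $v\geq0$, the $v$th derivatives of $Q_a^i$ and of $\phi^i_{N,-a}$ both have expectation $\one\{v=a\}$. Hence $\beta$ and all its derivatives are centred. Lemma \ref{lem_contour} gives $\Vert Q^i_a-\beta\Vert\leq CN^{-1/2}$, $\Vert\beta\Vert\leq C$, and $\Vert\beta^{(v)}\Vert\leq C(2N)^vN^{-1/2}$ for $v\geq1$. It remains to take products of at most $r$ such factors.
\end{proof}

For an untruncated normal density the function $L$ has no zeros, so the same contour integral gives $\phi_{N,-a}=Q_a$ and $\beta=0$. On an interval, the residues at the zeros of $L$ allow us to approximate $Q_a$ by functions all of whose derivatives are centred.

We now introduce auxiliary randomness, with probability $\mathbf P$ and expectation $\mathbf E$. For $0<t<1/2$, let $(J_i,\eps_i)$, $1\leq i\leq d$, be i.i.d.\ with
\begin{align*}
\mathbf P(J_i=0,\eps_i=0)=1-2t,\qquad \mathbf P(J_i=0,\eps_i=-1)=t,\qquad \mathbf P(J_i=k,\eps_i=1)=(1-t)t^k,\quad k\geq1.
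\end{align*}
Then $\mathbf P(J=I)=(1-t)^dt^{|I|}$ for $I\in\N_0^d$, and $\eps$ has the same law as $-\eps$. The next lemma constructs a function whose $J$th derivative is close to $Q_\alpha$, up to a term that is odd in $\eps$, while its other derivatives of the same order are small.

\begin{Lemma}\label{lem_dual}
Suppose that Assumption \ref{ass} holds. There is $t_0>0$, depending only on $B$, such that for $0<t\leq t_0$ there exist functions $\Phi_\alpha\in C^\infty(\R^d)$ depending on $(J,\eps)$, and functions $O_\alpha(\eps)\in L^2$ depending only on $\eps$, with the following properties. We have $O_\alpha(-\eps)=-O_\alpha(\eps)$, and the errors
\begin{align*}
\mathcal E_{\alpha,I}=\partial^I\Phi_\alpha-\one\{I=J\}\big(Q_\alpha+O_\alpha(\eps)\big)
\end{align*}
satisfy
\begin{align}\label{bessel}
\mathbf E\sum_\alpha\sum_{I:|I|=|J|}\langle h,\mathcal E_{\alpha,I}\rangle^2\leq Ct\Vert h\Vert^2\qquad\text{for every (non-random) }h\in L^2.
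\end{align}
\end{Lemma}
\begin{proof}
\emph{Step 1: construction at one scale.} For $N\in\{R_0,2R_0,4R_0,\ldots\}$, set $b_{N,\alpha}=\beta_{N,\alpha}-\beta_{N/2,\alpha}$ if $N>R_0$, and $b_{R_0,\alpha}=\beta_{R_0,\alpha}$. Lemma \ref{lem_appell}(b) shows that, for all $v\in\N_0^{S_\alpha}$ including $v=0$,
\begin{align}\label{b_bound}
\partial^vb_{N,\alpha}\in\mathcal H_{S_\alpha},\qquad\Vert\partial^vb_{N,\alpha}\Vert^2\leq C(2N)^{2|v|}/N.
\end{align}
Fix $N$ and a number $R\geq N$, to be chosen in Step 3. Let $\tilde\phi^i_{R,v}=\phi^i_{R,v}-\one\{v=0\}$. These functions are centred and satisfy the norm bound of Lemma \ref{lem_contour}. Put
\begin{align*}
\chi_i=\begin{cases}\phi^i_{R,-J_i}&\text{if }J_i\geq1,\\ 1+\eps_i\tilde\phi^i_{R,0}&\text{if }J_i=0.\end{cases}
\end{align*}
Since $\eps_i=1$ when $J_i\geq1$, in both cases
\begin{align}\label{chi}
\chi_i^{(J_i+v)}=\one\{v=0\}+\eps_i\tilde\phi^i_{R,v},\qquad v\geq-J_i.
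\end{align}
Let $\Omega_\alpha$ be the event that $\eps_i=0$ for all $i\in S_\alpha$, and define
\begin{align*}
\Phi_{N,\alpha}(x)=\one_{\Omega_\alpha}\,b_{N,\alpha}(x)\prod_{i\notin S_\alpha}\chi_i(x_i).
\end{align*}
Abbreviate $S=S_\alpha$, and write a multi-index $I$ with $|I|=|J|$ as $I=J+v$, where $v\in\Z^d$ and $\sum_iv_i=0$. On $\Omega_\alpha$ we have $J_i=0$ for $i\in S$, so only those $v$ whose restriction $v_S$ to $S$ is non-negative contribute. Expanding the product by means of \eqref{chi} gives
\begin{align}\label{expansion}
\partial^{J+v}\Phi_{N,\alpha}=\one_{\Omega_\alpha}\sum_U\Big(\prod_{i\in U}\eps_i\Big)g_{\alpha,v,U},\qquad
g_{\alpha,v,U}=\big(\partial^{v_S}b_{N,\alpha}\big)\prod_{i\in U}\tilde\phi^i_{R,v_i}(x_i)\in\mathcal H_{S\cup U}.
\end{align}
Here $U$ runs over the sets disjoint from $S$ that contain every $i\notin S$ with $v_i\neq0$.

The term with $v=0$ and $U=\emptyset$ is $\one_{\Omega_\alpha}b_{N,\alpha}$. Let $O_{N,\alpha}(\eps)$ be the sum of the terms with $v=0$ and $|U|=1$. It depends only on $\eps$ and is odd in $\eps$. Let $\mathcal E^N_{\alpha,J+v}$ be the sum of the remaining terms in \eqref{expansion}. Because $\sum_iv_i=0$ and $v_S\geq0$, every remaining term satisfies
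\begin{align}\label{cases}
|U|\geq2,\qquad\text{or}\qquad |U|=1\text{ and }v_S\neq0.
\end{align}

\emph{Step 2: the error at one scale.} Assume $t\leq1/16$ and let
\begin{align*}
\Delta_N^2=\mathbf E\sum_\alpha\sum_{|I|=|J|}\langle h,\mathcal E^N_{\alpha,I}\rangle^2
=\sum_\alpha\sum_v\mathbf E\big[\one\{J+v\geq0\}\langle h,\mathcal E^N_{\alpha,J+v}\rangle^2\big],
\end{align*}
where $v$ satisfies $\sum_iv_i=0$ and $v_S\geq0$. Fix $\alpha$ and $v$, bound $\one_{\Omega_\alpha}$ by one, and expand the square. The event $\{J+v\geq0\}$ involves only coordinates with $v_i<0$. Two different sets $U,U'$ differ at a coordinate with $v_i=0$, so their cross term vanishes by independence and $\mathbf E\eps_i=0$. Thus
\begin{align}\label{diag}
\Delta_N^2\leq\sum_{\alpha,v,U}\Vert h_{S\cup U}\Vert^2\,\Vert g_{\alpha,v,U}\Vert^2\prod_{i\in U}\tau(v_i),
\end{align}
where the sum is restricted by \eqref{cases}, and $\tau(k)=\mathbf E[\eps_i^2\one\{J_i\geq-k\}]$ equals $2t$ for $k\geq0$ and $t^{|k|}$ for $k<0$.

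We estimate $\Vert g_{\alpha,v,U}\Vert^2$ by \eqref{b_bound} and Lemma \ref{lem_contour}, and multiply the estimate by $(8R^2)^{-\sum_iv_i}=1$. This gives
\begin{align*}
\Vert g_{\alpha,v,U}\Vert^2\leq\frac CN\Big(\frac{N^2}{2R^2}\Big)^{|v_S|}\prod_{i\in U}\Big(C_0R\,4^{(v_i)_+}8^{-v_i}\Big),
\end{align*}
where $C_0$ depends only on $B$. We may now drop the constraint $\sum_iv_i=0$ and sum over each $v_i$ separately. For $i\in U$ we use
\begin{align*}
\sum_{k\in\Z}\tau(k)4^{k_+}8^{-k}=4t+\sum_{k\geq1}(8t)^k\leq20t.
\end{align*}
Since $N\leq R$, the sum of $(N^2/(2R^2))^{|v_S|}$ over $v_S\in\N_0^S$ is at most $2^r$, and the sum over $v_S\neq0$ is at most $CN^2/R^2$. Put $C_1=20C_0$. By \eqref{cases}, a pair $(\alpha,U)$ contributes to \eqref{diag} at most
\begin{align*}
\frac CN\,\Vert h_{S\cup U}\Vert^2\times\begin{cases}C_1tR\,N^2/R^2&\text{if }|U|=1,\\ (C_1tR)^{|U|}&\text{if }|U|\geq2.\end{cases}
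\end{align*}
Given a set $T$ and an integer $u$, at most $(u+r+1)^r$ pairs $(\alpha,U)$ satisfy $S_\alpha\cup U=T$ and $|U|=u$. Indeed, this requires $|T|\leq u+r$, and the pair is determined by $\alpha$, a multi-index on $T$ of order at most $r$. As $\sum_T\Vert h_T\Vert^2=\Vert h\Vert^2$, we conclude that
\begin{align}\label{one_scale}
\Delta_N^2\leq C\Big(\frac{tN}R+\frac{t^2R^2}N\Big)\Vert h\Vert^2\qquad\text{whenever }C_1tR\leq\tfrac12.
\end{align}

\emph{Step 3: summation over scales.} Let $t_0=\min(1/16,1/(2C_1R_0))$ and $N_*=1/(2C_1t)$, so that $N_*\geq R_0$. We use the scales $N\leq N_*$, and at scale $N$ we choose $R=N^{2/3}N_*^{1/3}\in[N,N_*]$. Then \eqref{one_scale} becomes $\Delta_N^2\leq Ct(N/N_*)^{1/3}\Vert h\Vert^2$. The scales form a geometric sequence, so
\begin{align}\label{all_scales}
\sum_{N\leq N_*}\Delta_N\leq C\sqrt t\,\Vert h\Vert.
\end{align}
Set $\Phi_\alpha=\sum_{N\leq N_*}\Phi_{N,\alpha}$ and $O_\alpha=\sum_{N\leq N_*}O_{N,\alpha}$. If $N'>N_*/2$ is the largest scale, the $b_{N,\alpha}$ sum to $\beta_{N',\alpha}$, and therefore
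\begin{align*}
\mathcal E_{\alpha,I}=\one\{I=J\}\big(\one_{\Omega_\alpha}\beta_{N',\alpha}-Q_\alpha\big)+\sum_{N\leq N_*}\mathcal E^N_{\alpha,I}.
\end{align*}
The function in brackets lies in $\mathcal H_{S_\alpha}$. By Lemma \ref{lem_appell}(b) and $\mathbf P(\Omega_\alpha^c)\leq2rt$, its expected squared norm is at most $C/N'+Ct\leq Ct$. Each set is the support of at most $r^r$ multi-indices $\alpha$, so these functions alone satisfy the bound \eqref{bessel}. Minkowski's inequality and \eqref{all_scales} complete the proof.
\end{proof}

We can now carry out the dimension count.

\begin{Theorem}\label{thm_main}
Suppose that Assumption \ref{ass} holds. There is a constant $C$, depending only on $B$ and $r$, such that every Stein estimator with $m$ test functions at $\theta_0$ satisfies
\begin{align*}
e_j\leq\frac{Cm}j,\quad j=1,\ldots,p,\qquad\text{and hence}\qquad \frac1p\tr(\mathcal IV)\geq\frac p{2Cm}.
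\end{align*}
\end{Theorem}
\begin{proof}
The second claim follows from the first because $\tr(\mathcal IV)=\sum_j1/e_j$. Fix $j$ and put $t=8m/j$. Since $e_j\leq1$, we may assume $t\leq t_0$. By \eqref{angles} there is a subspace $W\subset H(\mathscr F)$ of dimension $j$ on which $\Vert\Pi_{\mathscr S}h\Vert^2\geq e_j\Vert h\Vert^2$. Summing Lemma \ref{lem_appell}(a) over an orthonormal basis gives
\begin{align}\label{lower}
\sum_\alpha\Vert\Pi_{W'}Q_\alpha\Vert^2\geq c\,e_j\dim W'\qquad\text{for every subspace }W'\subset W.
\end{align}

\emph{Step 1: there are many relations.} Let $\mathcal N_k=\{I\in\N_0^d:|I|=k\}$. In the Hilbert space $W^{\mathcal N_k}$ consider the subspace
\begin{align*}
Z_k=\Big\{(h_I)_{I\in\mathcal N_k}\,:\,\sum_{I\in\mathcal N_k}\langle h_I,\partial^I\Phi\rangle=0\text{ for all }\Phi\in C^\infty(\R^d)\Big\}.
\end{align*}
Let $f_1,\ldots,f_m$ span $\mathscr F$. By \eqref{parts}, each functional $\Phi\mapsto\sum_I\langle h_I,\partial^I\Phi\rangle$ is a linear combination of the functionals $\Phi\mapsto\E[f_l(X)\partial^{I'}\Phi(X)]$ with $l\leq m$ and $I'\in\mathcal N_{k+1}$. Hence $Z_k$ has codimension at most $m|\mathcal N_{k+1}|$.

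For $I\in\mathcal N_k$, let $D_I:W\to W$ be the $I$th diagonal block of $\Pi_{Z_k}$. Then $0\preceq D_I\preceq\Id$, and $\sum_{I\in\mathcal N_k}\tr(\Id-D_I)$ is the codimension of $Z_k$. Using $\sum_{k\geq0}t^k|\mathcal N_k|=(1-t)^{-d}$, we obtain
\begin{align}\label{codim}
\mathbf E\tr(\Id-D_J)\leq m(1-t)^d\sum_{k\geq0}t^k|\mathcal N_{k+1}|\leq\frac mt=\frac j8.
\end{align}
Let $W(\eps)$ be spanned by the eigenvectors of $\mathbf E[D_J\,|\,\eps]$ with eigenvalue at least $1/2$. By \eqref{codim}, its expected codimension in $W$ is at most $j/4$. Since $\eps$ and $-\eps$ have the same law, $W'=W(\eps)\cap W(-\eps)$ satisfies
\begin{align}\label{dimension}
\mathbf E\dim W'\geq j/2.
\end{align}

\emph{Step 2: the relations force small correlations.} Take $\Phi_\alpha$ and $O_\alpha$ from Lemma \ref{lem_dual}, and put $Y_\alpha(\eps)=\Pi_W(Q_\alpha+O_\alpha(\eps))$ and $k=|J|$. By the definition of $Z_k$, the vector
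\begin{align*}
(\Pi_W\partial^I\Phi_\alpha)_{I\in\mathcal N_k}=\big(\one\{I=J\}Y_\alpha(\eps)\big)_{I\in\mathcal N_k}+(\Pi_W\mathcal E_{\alpha,I})_{I\in\mathcal N_k}
\end{align*}
is orthogonal to $Z_k$. The projections of the two summands onto $Z_k$ therefore have the same norm, which implies
\begin{align*}
\langle D_JY_\alpha(\eps),Y_\alpha(\eps)\rangle\leq\sum_{|I|=|J|}\Vert\Pi_W\mathcal E_{\alpha,I}\Vert^2.
\end{align*}
Sum over $\alpha$ and take expectations. On the left we condition on $\eps$ and use $\mathbf E[D_J\,|\,\eps]\succeq\frac12\Pi_{W(\eps)}$. On the right we apply \eqref{bessel} to an orthonormal basis of $W$. The result is
\begin{align*}
\mathbf E\sum_\alpha\Vert\Pi_{W(\eps)}Y_\alpha(\eps)\Vert^2\leq Ctj,
\end{align*}
and the same holds with $-\eps$ in place of $\eps$. As $O_\alpha$ is odd, $\Pi_WQ_\alpha=\frac12(Y_\alpha(\eps)+Y_\alpha(-\eps))$. Since $W'$ is contained in both $W(\eps)$ and $W(-\eps)$, it follows that $\mathbf E\sum_\alpha\Vert\Pi_{W'}Q_\alpha\Vert^2\leq Ctj$. Comparison with \eqref{lower} and \eqref{dimension} gives $e_j\leq Ct=8Cm/j$.
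\end{proof}

\section{Normal distribution truncated to the cube}\label{sec_normal}

We now take $p_\theta(x)\propto\exp(-\frac12(x-\mu)^\top\Sigma^{-1}(x-\mu))$ on $K=(-1,1)^d$. Both $\mu$ and the full matrix $\Sigma$ are unknown, so $p=d(d+3)/2$ and $\mathscr S$ consists of all centred polynomials of degree at most two.

\begin{Assumption}\label{ass_normal}
The true covariance matrix $\Sigma_0$ is diagonal, and $|(\mu_0)_i|\leq B_0$ and $(\Sigma_0)_{ii}\geq1/B_0$ for all $i$.
\end{Assumption}
This implies Assumption \ref{ass} with $r=2$ and with $B$ depending only on $B_0$.

To match Theorem \ref{thm_main}, we use generalised score matching with coordinate-wise weights \cite{YDS,LKW} and choose the weights in blocks. Given $d+1\leq m\leq d(d+1)$, let $k=\lfloor m/(d+1)\rfloor$ and $b=\lceil d/k\rceil$, so that $b\leq8d^2/m$. Partition $\{1,\ldots,d\}$ into $k$ blocks $G$ of size at most $b$, let $G(i)$ be the block containing $i$, and put
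\begin{align*}
\omega(x)=1-x^{2b},\qquad w_G(x)=\prod_{i\in G}\omega(x_i).
\end{align*}
Let $\hat\theta_n^{(m)}$ solve
\begin{align}\label{estimator}
\sum_{i=1}^d\overline{\A_{\theta,i}(w_{G(i)}\partial_iu)(X)}=0\qquad\text{for all monomials }u\text{ of degree one or two}.
\end{align}
The test functions lie in the span of the $k(d+1)\leq m$ polynomials $w_G$ and $x_lw_G$, which do not depend on $\theta$. The system \eqref{estimator} is linear in the natural parameter $(\Sigma^{-1}\mu,\Sigma^{-1})$, so the estimator is explicit.

\begin{Theorem}\label{thm_normal}
Suppose that Assumption \ref{ass_normal} holds. There are $c,C>0$, depending only on $B_0$, such that the following hold.
\begin{description}
\item[(a)] Every Stein estimator with $m$ test functions satisfies $p^{-1}\tr(\mathcal IV)\geq cd^2/m$, and $e_j\leq Cm/d^2$ for all $j\geq p/2$.
\item[(b)] For $d+1\leq m\leq d(d+1)$, the estimator $\hat\theta_n^{(m)}$ exists with probability tending to one, is a Stein estimator with $m$ test functions, and satisfies $V\preceq C(d^2/m)\,\mathcal I^{-1}$.
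\end{description}
\end{Theorem}
\begin{proof}
Part (a) is Theorem \ref{thm_main}. For (b), put $y=x-\E X$. Every $u\in\mathscr S$ has $\nabla u=a+Ay$ with $a\in\R^d$ and $A$ symmetric. Write $\nu^2=|a|^2+|A|^2$. The Hoeffding decomposition of $u$ shows that $\Vert u\Vert\leq C\nu$. We define $h_u=-\sum_i\A_i(w_{G(i)}\partial_iu)$ and prove that
\begin{align}\label{two_bounds}
\langle h_u,u\rangle\geq c\nu^2,\qquad\Vert h_u\Vert^2\leq Cb\nu^2.
\end{align}
Since $1-x^2\leq\omega(x)\leq1$ and $1/B\leq q_i\leq B$, direct integration gives
\begin{align}\label{omega}
\E[1-\omega(X_i)]\leq B/b,\qquad\E[\omega(X_i)^2]\geq c,\qquad\E|\omega'(X_i)|\leq C,\qquad\E[\omega'(X_i)^2]\leq Cb.
\end{align}
In particular, $\E[w_G(X)]\geq\max(1-B/b,c)^b$, which is bounded below uniformly in $b$.

\emph{Step 1: the first bound in \eqref{two_bounds}.} By \eqref{parts}, $\langle h_u,u\rangle=\sum_i\E[w_{G(i)}(\partial_iu)^2]$. Under the law with density proportional to $w_Gp_{\theta_0}$, the coordinates are independent with variances at least $c$. By \eqref{omega}, the mean $\xi$ of $y$ under this law has $|\xi_l|\leq C/b$ for $l\in G$ and $\xi_l=0$ otherwise, so $|\xi|\leq C$. If $A_i$ is the $i$th column of $A$, then
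\begin{align*}
\E[w_G(\partial_iu)^2]\geq c\big((a_i+A_i^\top\xi)^2+|A_i|^2\big)\geq c\big(a_i^2+|A_i|^2\big).
\end{align*}
We take $G=G(i)$ and sum over $i$.

\emph{Step 2: one block.} We claim that, for all $a'\in\R^G$ and $A'\in\R^{G\times G}$,
\begin{align}\label{block}
\Big\Vert\sum_{i\in G}\A_i\big(w_G\,(a'+A'y_G)_i\big)\Big\Vert^2\leq Cb\big(|a'|^2+|A'|^2\big).
\end{align}
The function on the left equals $w_G\Psi$, where $\Psi=\gamma^\top(a'+A'y_G)+\tr A'$ and $\gamma_i=(\log(\omega q_i))'(x_i)$. Its squared norm is at most $\E_*\Psi^2$, where $\E_*$ refers to the product law with density proportional to $w_G^2p_{\theta_0}$. By \eqref{omega}, for $i\in G$,
\begin{align*}
\E_*|\gamma_i|\leq C,\qquad\E_*\gamma_i^2\leq Cb,\qquad|\E_*y_i|\leq C/b.
\end{align*}
Put $z=y_G-\E_*y_G$ and $a''=a'+A'\E_*y_G$. Then $|z_i|\leq2$, $|a''|\leq|a'|+C|A'|$, and
\begin{align*}
\Psi=\sum_i\big(\gamma_i(a_i''+A'_{ii}z_i)+A'_{ii}\big)+\sum_{i\neq l}A'_{il}(\E_*\gamma_i)z_l+\sum_{i\neq l}A'_{il}(\gamma_i-\E_*\gamma_i)z_l.
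\end{align*}
The first sum has at most $b$ independent terms. The $i$th has absolute mean at most $C(|a_i''|+|A'_{ii}|)$ and variance at most $Cb(|a_i''|+|A'_{ii}|)^2$. So this sum has second moment at most $Cb(|a''|^2+|A'|^2)$. The second sum has second moment at most $C|A'|^2|\E_*\gamma|^2\leq Cb|A'|^2$. In the third sum, terms with different unordered pairs $\{i,l\}$ are orthogonal, which gives the bound $Cb|A'|^2$. This proves \eqref{block}.

\emph{Step 3: the second bound in \eqref{two_bounds}.} For $l\notin G$ define
\begin{align*}
U_G=\sum_{i\in G}\A_i\Big(w_G\Big(a_i+\sum_{i'\in G}A_{ii'}y_{i'}\Big)\Big),\qquad U_{G,l}=\sum_{i\in G}A_{il}\,\A_iw_G.
\end{align*}
These are centred functions of $x_G$, and
\begin{align*}
-h_u=\sum_GU_G+\sum_{G\neq G'}T_{G,G'},\qquad T_{G,G'}=\sum_{l\in G'}y_lU_{G,l}.
\end{align*}
By independence, all these summands are mutually orthogonal, except possibly $T_{G,G'}$ and $T_{G',G}$. Also $\Vert T_{G,G'}\Vert^2\leq\sum_{l\in G'}\Vert U_{G,l}\Vert^2$. Applying \eqref{block} to each $U_G$ and each $U_{G,l}$ gives $\Vert h_u\Vert^2\leq Cb\nu^2$.

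\emph{Step 4: conclusion.} Write $p_\theta\propto\exp(\sum_u\eta_uu)$, where $u$ runs over the monomials in \eqref{estimator}. Then \eqref{estimator} reads
\begin{align*}
\sum_{u'}\Big(\sum_i\overline{(w_{G(i)}\,\partial_iu\,\partial_iu')(X)}\Big)(\eta_{u'}-\eta_{0,u'})=\overline{h_u(X)}.
\end{align*}
The coefficient matrix converges almost surely to $(\langle h_u,u'\rangle)_{u,u'}$, which is positive definite by Step 1. The scores for $\eta$ are the centred monomials, so the solution satisfies Definition \ref{def} in this parametrisation, with $H_\psi=\{h_u:u\in\mathscr S\}$. It is consistent, and so lies in the open parameter space with probability tending to one. The delta method transfers these properties to $(\mu,\Sigma)$. Finally, \eqref{angles} and \eqref{two_bounds} give
\begin{align*}
e_p\geq\min_{0\neq u\in\mathscr S}\frac{\langle h_u,u\rangle^2}{\Vert h_u\Vert^2\Vert u\Vert^2}\geq\frac cb\geq\frac{cm}{8d^2},
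\end{align*}
and $V\preceq e_p^{-1}\mathcal I^{-1}$.
\end{proof}

\begin{Remark}
Part (b) can also be achieved with test functions that vanish on all of $\partial K$, as required in \cite{FGS}. Multiply $w_G$ by $\prod_{i\notin G}(1-x_i^{2b'})$. This factor is never differentiated in \eqref{estimator}, so the new $h_u$ converge in $L^2$ to the old ones as $b'\to\infty$. It suffices to take $b'$ large.
\end{Remark}

We now check that Theorem \ref{thm_normal}(a) covers the estimator of \cite{FGS}. That estimator uses a scalar function $f_1$ and an $\R^d$-valued function $f_2$, both zero on $\partial K$. Let $F=(f_1,f_2^\top)$ be the row vector of these $d+1$ functions. Let $M$ be the square matrix with rows $F,\partial_1F,\ldots,\partial_dF$, and let $\A_\theta F$ be the matrix with rows $\A_{\theta,i}F$. We impose the natural conditions that $\A_{\theta_0}F$ is square integrable, $\E[M(X)]$ is invertible and $\E[f_1(X)]\neq0$.

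Viewing $(\mu,\Sigma)$ as a $d\times(d+1)$ matrix, we have $\Sigma\A_\theta F=(\mu,\Sigma)M-xF$. The estimator first solves the empirical equations without requiring $\Sigma$ to be symmetric, which gives
\begin{align*}
(\tilde\mu_n-\mu_0,\tilde\Sigma_n-\Sigma_0)=-\Sigma_0\,\overline{\A_{\theta_0}F(X)}\ \overline{M(X)}^{\,-1}.
\end{align*}
It then sets
\begin{align}\label{symmetrise}
\hat\Sigma_n=\tfrac12(\tilde\Sigma_n+\tilde\Sigma_n^\top),\qquad\hat\mu_n=\tilde\mu_n+(\tilde\Sigma_n-\hat\Sigma_n)\,\overline{\nabla f_1(X)}\big/\,\overline{f_1(X)}.
\end{align}
Hence it is asymptotically linear, and its influence function is a linear function of $\A_{\theta_0}F$. Let $\dot s$ be the score in a direction $(\dot\mu,\dot\Sigma)$ with $\dot\Sigma$ symmetric. Differentiating $\E_\theta[\Sigma\A_\theta F]=0$ gives $-\Sigma_0\E[\dot s\,\A_{\theta_0}F]\,\E[M]^{-1}=(\dot\mu,\dot\Sigma)$, and the linear map in \eqref{symmetrise} fixes such pairs. So $\E[\psi s^\top]=\Id$, and Definition \ref{def} holds with $m=d+1$. Under Assumption \ref{ass_normal}, we conclude that
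\begin{align}\label{fgs}
p^{-1}\tr(\mathcal IV)\geq cd\qquad\text{for all such }f_1,f_2.
\end{align}
Replacing the symmetrisation by an optimal weighting of all $d(d+1)$ equations does not remove this loss. The bound also applies to score matching with a single weight $w$ for all coordinates, such as the distance to the boundary used in \cite{LKW}, because its test functions lie in the span of $w,x_1w,\ldots,x_dw$.

\begin{Remark}
Let $\mu_0=0$ and $\Sigma_0=\sigma^2\Id$ with $\sigma$ fixed, and take $f_1=\kappa$ and $f_2=x\kappa$ as in \cite{FGS}.

The choice $\kappa=\prod_i(1-x_i^{2d})$ attains the order in \eqref{fgs}. Indeed, by symmetry $\E[M]$ is diagonal, with first diagonal entry $\E[\kappa]$ and all others equal to $\sigma^{-2}\E[x_1^2\kappa]>0$. So $H_\psi$ is spanned by the functions $\A_i\kappa$ and $\A_i(x_l\kappa)+\A_l(x_i\kappa)$. This is the space $\{h_u\}$ from the proof of Theorem \ref{thm_normal}(b) with one block, and hence $V\preceq Cd\,\mathcal I^{-1}$.

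The choice proposed in \cite{FGS}, which is $\kappa=\prod_i(1-x_i^2)$ up to sign, is exponentially worse. Let $\omega(x)=1-x^2$ and $\rho=\langle\omega,1\rangle/\Vert\omega\Vert<1$. Splitting each univariate $L^2$ space into $\R\omega$ and its orthogonal complement gives an orthogonal decomposition $L^2=\bigoplus_S\mathcal H'_S$, where $S$ lists the coordinates in which the complement is taken. Then $H_\psi\subset\bigoplus_{|S|\leq2}\mathcal H'_S$ and $\mathscr S\subset\bigoplus_{|T|\leq2}\mathcal H_T$. For $d\geq4$ each sum has at most $d^2$ terms, and unit vectors in such $\mathcal H'_S$ and $\mathcal H_T$ have scalar product at most $\rho^{d-4}$. Hence $e_1\leq d^4\rho^{2d-8}$.
\end{Remark}

Our proofs use both the shape of the cube and the independence of the coordinates under the true distribution. They give a worst-case lower bound over any parameter set that contains a point satisfying Assumption \ref{ass_normal}. We do not determine the loss at an individual non-diagonal $\Sigma_0$ or on other truncation domains.

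\end{document}
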